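# Repairing non-monotone ordinal data sets one instance at a time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Borders algorithm of Pijls and Potharst makes a data set monotone by giving each instance in turn the nearest label that is still feasible. This paper asks how many labels such a one-pass repair must change, when the instances arrive in uniformly random order and every decision is final. We compare the expected number of changes with the minimum number. For $C$ classes, the worst-case ratio of the Borders algorithm is exactly $C$. We propose an algorithm with ratio below $\frac12\log_2(C-1)+4.21$, and we prove that no online algorithm has ratio below $\frac12\lfloor\log_2(C-1)\rfloor+2$. For data sets with at most $n$ instances and $C\ge n$, the ratio of the Borders algorithm is exactly the harmonic number $H_{n-1}$. If $C$ is sufficiently large in terms of $n$, this is optimal up to an additive 1.

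## 1 Introduction

An ordinal data set is monotone if an instance that is at least as good as another on every attribute never has a lower class label. A data set without this property can be repaired by changing labels. When all instances are available, a repair with the fewest changes can be found by network flow methods [4, 10, 11].

Pijls and Potharst [10] also give two simpler methods. Their naive algorithm treats the instances one by one and picks any label between the two *borders* imposed by the labels fixed so far. Their Borders algorithm picks the feasible label nearest to the original one. They show that a well-chosen order makes this rule optimal, but they give no bound for other orders.

A rule of this kind does not need to see the future. It therefore applies when ratings are issued as cases come in, cannot be withdrawn, and must be consistent with all earlier ratings. This raises a question that appears not to have been studied: *which label between the borders should be chosen, and how close to the minimum number of changes can one get?* We consider a uniformly random order of arrival, since an adversarial order permits no useful guarantee.

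The closest earlier result concerns two classes. In that case the Borders algorithm in random order produces the same labels as Tao's algorithm RPE, whose ratio is exactly 2 [12]. The upper bound also follows from Veldt's theorem that the complement of a random greedy independent set is a 2-approximate vertex cover in expectation [13]. For real labels on a line, Gergatsouli et al. [5] use the nearest feasible label in random order to preserve the average label in expectation. A related rule for repairing metrics has an $O(\log n)$ guarantee [3]. Online isotonic regression [6] is a different problem: there the outputs precede the labels and need not be monotone.

In this paper we treat any number $C$ of classes. The ratio of the Borders algorithm turns out to be $C$, and this can be improved exponentially by sometimes moving a label further than necessary. Our *Credit algorithm* has ratio $\frac12\log_2C+O(1)$, which for every $C$ is within an additive 3 of the best possible. For data sets with at most $n$ instances, the best ratio is $\Theta(\log\min(n,C))$.

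Three known ideas are used. The first is the symmetry argument for random pivots [1, 13]. The second is halving [7], whose randomized form has the optimal mistake bound $\frac12\log_2N$ for $N$ candidates [2]. The third is the use of Ramsey's theorem to make an algorithm depend on comparisons only [8]. The new difficulty is that a label chosen by halving can force changes to correct labels, which can force further changes. The credits keep this cascade under control.

Section 2 contains the definitions. The Borders algorithm is analysed in Section 3 and the Credit algorithm in Section 4. Section 5 gives the lower bounds, Section 6 the runtime, and Section 7 concludes.

## 2 Online repairs

A data set $S$ is a finite set of instances with a reflexive and transitive relation $\le$, derived from the attribute values, and with labels $f(x)\in\{1,\dots,C\}$, where $C\ge2$. Different instances may have equal attribute values.

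**Definition 1** *Two labeled instances $(x,c)$ and $(y,d)$ clash if $x\le y$ and $c>d$, or $y\le x$ and $d>c$. A repair is a labeling $f':S\to\{1,\dots,C\}$ without clashes. Its cost is the number of instances with $f'(x)\ne f(x)$. The minimum cost is denoted by $\mathrm{opt}(S)$.*

**Definition 2** *An online algorithm receives the instances, with attribute values and labels, in uniformly random order. It must fix $f'(x)$ when $x$ arrives, and $f'$ must be a repair. Its ratio on a family of data sets is the least $r$ such that its expected cost is at most $r\cdot\mathrm{opt}(S)$ for all $S$ in the family.*

An online algorithm may be randomized. Our lower bounds hold even if it is told $|S|$ in advance.

An algorithm with a finite ratio must keep the label of the first instance, since the data set might consist of copies of that instance. This explains the random order. An adversary could continue with $n-1$ larger instances that all have the same lower label, and so force cost $n-1$ while $\mathrm{opt}(S)=1$.

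Let $R$ be the set of instances that have arrived. The other instances are *waiting*. For a waiting instance $v$ the borders are

$$
\begin{aligned}
\ell(v)&=\max\{f'(y)\mid y\in R,\ y\le v\},\\
u(v)&=\min\{f'(y)\mid y\in R,\ v\le y\},
\end{aligned}
$$

with values $1$ and $C$, respectively, for an empty set. The feasible labels for $v$ form the interval $I(v)=\{\ell(v),\dots,u(v)\}$. It is non-empty by transitivity, and it can only shrink. Let $p(v)$ be the label in $I(v)$ nearest to $f(v)$, that is, the median of $\ell(v)$, $f(v)$ and $u(v)$. A waiting instance is *intact* if $f(v)\in I(v)$.

For the analysis we fix a repair of minimum cost. The instances that it leaves unchanged are called *good* and form the set $A$. The others are *bad* and form the set $B$. Thus $|B|=\mathrm{opt}(S)$.

**Lemma 1** *If $x$ and $v$ are waiting good instances, then $(x,p(x))$ and $(v,p(v))$ do not clash.*

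**Proof** Let $x\le v$. Then $\ell(x)\le\ell(v)$ and $u(x)\le u(v)$. Since both are good, $f(x)\le f(v)$. The median is non-decreasing in each argument, so $p(x)\le p(v)$. □

## 3 The Borders algorithm in random order

In online form, the Borders algorithm sets $f'(x)=p(x)$ for each arriving instance $x$.

This agrees with the formulation in [10], which consults an earlier instance only if it clashes with $x$ under the original labels. To see this, suppose that $\ell(x)>f(x)$, and let $y\le x$ be the earliest instance with $f'(y)=\ell(x)$. The label of $y$ was not raised, for otherwise it would have been inherited from a still earlier instance below $y$. Hence $f(y)\ge f'(y)>f(x)$, and $y$ is consulted. The upper border is symmetric. In particular, instances without any clash can be left out, as in [10].

We write $H_k=1+\frac12+\dots+\frac1k$. For a waiting bad instance $b$, let $\Gamma(b)$ be the set of intact good instances $a$ such that $(a,f(a))$ clashes with $(b,p(b))$. Let $D_b$ be the size of $\Gamma(b)$ just before $b$ arrives.

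**Lemma 2** *For every bad instance $b$:*
*a) $\mathbb E D_b\le H_{|A|+1}-1$;*
*b) $\mathbb E D_b\le C-1$.*

**Proof** If $a$ is intact and $b\le a$, then $\ell(b)\le\ell(a)\le f(a)$. So $f(a)<p(b)$ is equivalent to

$$f(a)<\min(f(b),u(b)).\tag{1}$$

Likewise, if $a$ is intact and $a\le b$, then $f(a)>p(b)$ is equivalent to $f(a)>\max(f(b),\ell(b))$. Consequently $\Gamma(b)$ never gains a member. Members of the two types cannot both occur, since they would be two clashing good instances. By symmetry we assume that all members are of type (1).

Consider a moment with $w$ waiting instances, including $b$. List $\Gamma(b)$ as $a_1,\dots,a_N$ by non-decreasing label. If $a_j$ arrives next, it keeps its label. By (1), all members with label at least $f(a_j)$ then leave $\Gamma(b)$.

a) We show by induction on $w$ that the conditional expectation of $D_b$ is at most $H_{N+1}-1$. The next instance is $b$, some $a_j$, or one of $w-N-1$ others. So the expectation is at most

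$$\frac1w\Big(N+\sum_{j=1}^N(H_j-1)+(w-N-1)(H_{N+1}-1)\Big)=H_{N+1}-1,$$

where we used $\sum_{j=1}^NH_j=(N+1)(H_{N+1}-1)$. Initially $N\le|A|$.

b) Let $k$ be the number of different labels in $\Gamma(b)$. The same induction gives the bound $k$, because $N+N(k-1)+(w-N-1)k\le wk$. By (1), $k\le C-1$. □

**Theorem 1** *On data sets with at most $n\ge2$ instances and $C$ classes, the ratio of the Borders algorithm is at most $\min(C,H_{n-1})$. It equals $H_{n-1}$ if $C\ge n$. On all data sets with $C$ classes it equals $C$.*

**Proof** A good instance is changed only if it ceases to be intact while waiting. By Lemma 1, this happens only at the arrival of a bad instance $b$, and it is then counted in $D_b$. So the cost is at most the number of changed bad instances plus $\sum_{b\in B}D_b$.

Lemma 2b gives the bound $C$. If $|B|\ge2$, then $|A|\le n-2$, and Lemma 2a gives the bound $H_{n-1}$. If $|B|=1$, the bad instance arrives first, and is unchanged, with probability at least $1/n$. The expected cost is then at most $(1-\frac1n)+(H_n-1)=H_{n-1}$. If $B$ is empty, the cost is 0.

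For $C\ge n$, take a chain $b<a_1<\dots<a_{n-1}$ with $f(a_j)=j$ and $f(b)=n$. Here $\mathrm{opt}(S)=1$. The instance $b$ is changed unless it arrives first. The instance $a_j$ is changed if $b$ precedes $a_1,\dots,a_j$, which has probability $1/(j+1)$. These probabilities add up to $H_{n-1}$.

For the last claim, take the chain $b<a_1<\dots<a_{C-1}$ with $f(a_j)=j$ and $f(b)=C$, and replace $a_j$ by $m^j$ copies, where $m\ge2$. All copies of $a_j$ are changed with probability at least

$$\frac1{1+m+\dots+m^j}\ \ge\ \frac{1-1/m}{m^j}.\tag{2}$$

Also, $b$ is changed with probability at least $1-1/m$. So the expected cost is at least $(1-1/m)C$, and $m$ is arbitrary. □

## 4 The Credit algorithm

In the last example the nearest label is a poor choice for $b$, and a label in the interior of $I(b)$ would be safer. For a good instance, on the other hand, the nearest label is safe by Lemma 1. The algorithm does not know which instances are good. We therefore give each instance a *credit* $z(v)\ge0$, which controls how far it may move from its nearest label.

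Put $\psi(t)=\max(0,1-2^{-t})$. We define a probability distribution $\mu_v$ on $I(v)$ as follows.

* If $z(v)=0$, then $\mu_v$ is concentrated on $p(v)$.
* If $z=z(v)>0$, then $v$ is not intact (see Lemma 5), so $p(v)$ is an endpoint of $I(v)$. Number the labels of $I(v)$ consecutively as $1,\dots,N$, starting at $p(v)$. Draw $\xi$ uniformly from $[0,1]$ and take the label with number $\max(1,\lceil Ng(\xi)\rceil)$, where
$$g(s)=4^{-s}\,\frac{\psi(z-s)}{\psi(z)}.$$

When an arrival shrinks $I(v)$ to $J$, we call $e=\mu_v(I(v)\setminus J)$ the *loss* of $v$ at that step. If the arriving instance is unchanged, the credit of $v$ is updated. It decreases by $e$ if $p(v)\in J$, and it increases by $2e$ otherwise.

**Algorithm 1** The Credit algorithm

```
 1: R = ∅;
 2: for each arriving instance v do
 3:    I(v) = {1,…,C};  z(v) = 0;
 4:    for all x ∈ R, in order of arrival, do
 5:       J = {c ∈ I(v) | (v,c) does not clash with (x,f'(x))};
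 6:       if f'(x) = f(x) then
 7:          e = μ_v(I(v) \ J);
 8:          if p(v) ∈ J then z(v) = z(v) − e else z(v) = z(v) + 2e;
 9:       end if
10:       I(v) = J;
11:    end for
12:    draw f'(v) from μ_v;  add v to R;
13: end for
```

The inner loop replays the history, so the algorithm is online. In the analysis we regard $I(v)$, $z(v)$ and $\mu_v$ as being updated for all waiting instances at every arrival, which gives the same values.

The choice of $\psi$ and of the factor 2 rests on the following inequality.

**Lemma 3** *For $z\ge0$ and $0\le k\le1$,*

$$\psi(z)\le4^{-k}\psi(z+2k)+4^{k-1}\psi(z-1+k).$$

**Proof** Put $y=2^{-z}$, $\alpha=2^{-k}$ and $\beta=2^{k-1}$, so that $2\alpha\beta=1$. The right side minus the left side is

$$\Delta(y)=\alpha^2-\alpha^4y+\beta\max(0,\beta-y)-1+y.$$

This function is affine on $[0,\beta]$ and on $[\beta,1]$. It is non-negative at the three endpoints, since

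$$\Delta(0)=(\alpha-\beta)^2,\qquad \Delta(\beta)=\beta(1-\alpha^2)(1-\alpha)^2,\qquad \Delta(1)=\alpha^2-\alpha^4.\qquad\square$$

**Lemma 4** *Suppose that $v$ has credit $z>0$ and that an unchanged arrival shrinks $I(v)$ to $J$. Let $e$ be the loss and $z'$ the new credit. Then $z'>0$ and*

$$4^e\,\frac{|J|}{\psi(z')}\le\frac{|I(v)|}{\psi(z)}.$$

**Proof** In the numbering that starts at $p(v)$, let $J=\{i+1,\dots,j\}$, with $0\le i<j\le N$. The function $g$ is continuous and non-increasing, and $g(0)=1$.

The labels with number above $j$ have total mass $m=\Pr(g(\xi)>j/N)$. We have $g(s)>j/N$ for $0\le s<m$. Hence $g(m)\ge j/N$, which also holds if $m=0$. This means that

$$4^m\,\frac jN\le\frac{\psi(z-m)}{\psi(z)}\le1.\tag{3}$$

In particular $z>m$. If $i=0$, then $e=m$ and $z'=z-m$, so (3) is the claim.

Let $i>0$. The labels with number at most $i$ have total mass $k=\Pr(g(\xi)\le i/N)$. We claim that

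$$4^k\Big(1-\frac iN\Big)\le\frac{\psi(z+2k)}{\psi(z)}.\tag{4}$$

This is clear for $k=0$. If $k>0$, then $g(s)\le i/N$ for $1-k<s\le1$, so $g(1-k)\le i/N$. Lemma 3 says that $1-g(1-k)\le4^{-k}\psi(z+2k)/\psi(z)$, and (4) follows.

Now $e=k+m$ and $z'=z+2e$. Moreover $\frac{j-i}N\le\frac jN(1-\frac iN)$. Multiplying (3) and (4) gives

$$4^e\,\frac{j-i}N\le\frac{\psi(z+2k)}{\psi(z)}\le\frac{\psi(z')}{\psi(z)}.\qquad\square$$

**Lemma 5** *In every run, each instance $v$ has the following properties.*
*a) Its credit is never negative, and it is zero while $v$ is intact. Hence $v$ is unchanged if and only if it is intact on arrival.*
*b) Its losses at the arrivals of unchanged instances add up to at most $K=1+\log_4\frac{4(C-1)}3$.*

**Proof** As long as $z(v)=0$, the loss is 1 if $p(v)$ is removed from $I(v)$, and 0 otherwise. So the credit stays zero until an unchanged arrival removes $p(v)$. That step has loss 1. After it, $v$ is not intact, $z(v)=2$ and $|I(v)|\le C-1$. From then on the credit stays positive by Lemma 4. This proves a).

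From that step on, consider $\Phi=\log_4\big(|I(v)|/\psi(z(v))\big)$. It starts at a value of at most $K-1$, and it is never negative. By Lemma 4, an unchanged arrival lowers $\Phi$ by at least the loss of $v$. Other arrivals leave the credit alone and so cannot raise $\Phi$. This proves b). □

Let $A^\circ$ and $B^\circ$ be the current sets of intact good and intact bad instances. For $X,Y\in\{S,A,B,A^\circ,B^\circ\}$, let $[X\to Y]$ be the expected total loss suffered by waiting members of $Y$ at the arrivals of members of $X$. Membership is evaluated just before each step.

**Lemma 6** $[X\to Y]=[Y\to X]$.

**Proof** Condition on the history before a step, and let $W$ be the set of waiting instances. For different $x,v\in W$, let $c(x,v)$ be the probability that $x$ and $v$ clash when their labels are drawn independently from $\mu_x$ and $\mu_v$. Clearly $c(x,v)=c(v,x)$.

If $x$ arrives next, the expected loss of $v$ is $c(x,v)$. The next instance is uniform on $W$. So the conditional contribution of this step to $[X\to Y]$ is

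$$\frac1{|W|}\sum_{x\in X\cap W}\ \sum_{v\in Y\cap W,\ v\ne x}c(x,v),$$

which is symmetric in $X$ and $Y$. □

**Theorem 2** *On all data sets with $C$ classes, the ratio of the Credit algorithm is at most*

$$4+\log_4\frac{4(C-1)}3\ <\ \tfrac12\log_2(C-1)+4.21.$$

**Proof** An intact instance has loss 1 at the step at which it ceases to be intact, and loss 0 at all earlier steps. So, by Lemmas 5a and 6, the expected number of changed good instances is

$$[S\to A^\circ]=[A^\circ\to S]=[A^\circ\to B]+[A^\circ\to A].$$

Arrivals from $A^\circ$ are unchanged. Hence Lemma 5b gives $[A^\circ\to B]\le K|B|$.

For the second term, let $v$ be a waiting good instance. An arrival $x\in A^\circ$ receives the label $f(x)=p(x)$. By Lemma 1 it does not remove $p(v)$, so the loss of $v$ is subtracted from $z(v)$. The credit of $v$ can therefore increase only at arrivals from $B^\circ$, and then by twice the loss. Since the credit starts at zero and never becomes negative,

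$$[A^\circ\to A]\le2\,[B^\circ\to A]=2\,[A\to B^\circ]\le2|B|.$$

The last inequality holds because an instance suffers a total loss of at most 1 while it is intact.

Finally, at most $|B|$ bad instances are changed. So the expected cost is at most $(K+3)|B|$. □

## 5 Lower bounds

Both bounds in this section hold for randomized algorithms, and both use data sets with a single numeric attribute.

**Theorem 3** *On data sets with $C$ classes, every online algorithm has ratio at least $\frac12\lfloor\log_2(C-1)\rfloor+2$.*

**Proof** We may assume that the ratio is finite. Take integers $d\ge0$ and $m\ge2$ with $2^d\le C-1$. Let $I_0=\{1,\dots,2^d\}$. For $j=1,\dots,d$, let $I_j$ be the lower or the upper half of $I_{j-1}$, according to independent fair coins.

The data set consists of an instance $b$ with attribute value 0 and label $C$, and of groups $G_0,\dots,G_d$. Group $G_j$ has $m^{d+1-j}$ identical instances.

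* If $j=0$ or $I_j$ is a lower half, they have attribute value $d+1-j$ and label $\max I_j$.
* Otherwise they have attribute value $-(d+1-j)$ and label $\min I_j$.

Giving $b$ the single label in $I_d$ is a repair, so $\mathrm{opt}(S)=1$.

If $b$ arrives first, it keeps its label and all of $G_0$ is changed. By (2), this contributes at least $1-1/m$ to the expected cost. With probability at least $1-1/m$, the instance $b$ does not arrive first. At least one member of $\{b\}\cup G_0$ is still changed, which contributes another $1-1/m$.

For $j\ge1$, consider the event that $b$ precedes all of $G_j\cup\dots\cup G_d$. On this event, $f'(b)$ is chosen independently of the $j$-th coin. If $f'(b)$ exceeds the maximum of the lower half of $I_{j-1}$, then the outcome "lower" forces all of $G_j$ to be changed. Otherwise the outcome "upper" does so. By (2), the expected number of changes in $G_j$ is at least $\frac12(1-1/m)$.

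Thus, for some outcome of the coins, the expected cost is at least

$$(1-1/m)(2+d/2).\tag{5}$$

Take $d=\lfloor\log_2(C-1)\rfloor$ and let $m$ tend to infinity. □

**Corollary 1** *For $n,C\ge2$, the best ratio on data sets with at most $n$ instances and $C$ classes is $\Theta(\log\min(n,C))$.*

**Proof** Theorems 1 and 2 give the upper bound. Every ratio is at least 1, so we may assume that $\min(n,C)\ge4$. Apply (5) with $m=2$ and $d=\lfloor\log_2\min(n,C)\rfloor-2$. The data set then has $2^{d+2}-1\le n$ instances. □

When there are very many classes, even the constant factor in the bound $H_{n-1}$ cannot be improved.

**Theorem 4** *Let $n\ge2$ and $\varepsilon>0$. For all sufficiently large $C$, every online algorithm has ratio at least $H_n-1-\varepsilon$ on data sets with $n$ instances and $C$ classes.*

**Proof** Fix an algorithm and $0<\delta<\frac12$. Let $0\le s<n$, let $T=\{t_1<\dots<t_{2s+2}\}\subseteq\{1,\dots,C-1\}$, and let $\pi$ be a permutation of $1,\dots,s+1$. Consider the following first $s+1$ arrivals. The $i$-th has attribute value $t_{\pi(i)}$. Its label is $t_{s+1+\pi(i)}$ if $i\le s$, and $C$ if $i=s+1$. Let $q(T,\pi)$ be the probability that the last one receives a new label greater than the unused value $t_{s+1+\pi(s+1)}$.

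Colour $T$ by the vector of the numbers $\lfloor q(T,\pi)/\delta\rfloor$, indexed by $\pi$. The number of colours is bounded in terms of $n$ and $\delta$. Ramsey's theorem [9] says that, for given $k$, $h$ and number of colours, every colouring of the $k$-subsets of a sufficiently large set has an $h$-subset whose $k$-subsets all have the same colour. We apply it successively for $k=2,4,\dots,2n$. For large $C$ this gives values $h_1<\dots<h_{3n}<C$ and numbers $q_\pi$ such that

$$|q(T,\pi)-q_\pi|\le\delta\quad\text{whenever }T\subseteq\{h_1,\dots,h_{3n}\}.\tag{6}$$

Let $x_j$ have attribute value $h_j$ and label $h_{n+2j}$, for $j=1,\dots,n$. Choose one instance $b$ uniformly at random and replace its label by $C$. Then $\mathrm{opt}(S)\le1$. The number $s$ of arrivals before $b$ is uniform on $0,\dots,n-1$.

Unless $b$ is the largest of the first $s+1$ arrivals, one of these arrivals must be changed. Given $s$, this contributes $s/(s+1)$ to the expected cost.

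Now condition on $s$ and on the relative order $\pi$ of the first $s+1$ arrivals. These arrivals form a uniformly random subset of the chain. They divide the remaining instances into $s+2$ gaps, each of expected size $(n-1-s)/(s+2)$. For each value of the subset, (6) gives the following.

* An instance $x_j$ in the gap directly above $b$ must be changed if $f'(b)>h_{n+2j}$. Taking $h_{n+2j}$ as the unused value, this has probability at least $q_\pi-\delta$.
* An instance $x_j$ in the gap directly below $b$ must be changed if $f'(b)\le h_{n+2j-1}$. Taking $h_{n+2j-1}$ as the unused value, this has probability at least $1-q_\pi-\delta$.

So the expected cost is at least

$$\frac{1-2\delta}n\sum_{s=0}^{n-1}\Big(\frac s{s+1}+\frac{n-1-s}{s+2}\Big)=(1-2\delta)(H_n-1).$$

Here the first terms add up to $n-H_n$, and the second terms to $(n+1)H_n-2n$. Some choice of $b$ has at least this expected cost, and $\delta$ can be taken arbitrarily small. □

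## 6 The runtime complexity

The online Borders algorithm compares each arriving instance with all earlier ones, so it needs $O(n^2)$ comparisons of instances. The Credit algorithm makes the same comparisons, and it computes at most one loss for each of them.

By the proof of Lemma 4, a loss is found by inverting $g$ at no more than two points. For $s\le z$ we have $g(s)=(w^2-2^{-z}w)/(1-2^{-z})$ with $w=2^{-s}$, so an inversion amounts to solving a quadratic equation. If arithmetic, square roots, logarithms, exponentials and uniform random draws count as unit operations, the Credit algorithm needs $O(n^2)$ operations, independently of $C$. Besides the instances, it stores $O(n)$ numbers.

## 7 Conclusion and future work

For instances that arrive in random order, we have determined the price of irrevocable relabeling. With $C$ classes the best ratio is $\frac12\log_2C+O(1)$, and the Credit algorithm attains it up to an additive term smaller than 3. The Borders algorithm has ratio $C$, so it is optimal for two classes and far from optimal for many. If the number of instances is fixed and the number of classes is sufficiently large, it is again optimal up to an additive 1.

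Several questions remain. For three classes the best ratio lies between $2.5$ and $3$, and we do not know its value. The number of classes in Theorem 4 comes from Ramsey's theorem and is enormous; it would be interesting to find the constant in Corollary 1 when $C$ is polynomial in $n$. Finally, the Credit algorithm is randomized, and we do not know whether a deterministic algorithm can reach the same leading constant.

## References

[1] N. Ailon, M. Charikar, and A. Newman. Aggregating inconsistent information: ranking and clustering. *Journal of the ACM*, 55(5), 2008.

[2] N. Cesa-Bianchi, Y. Freund, D. Haussler, D.P. Helmbold, R.E. Schapire, and M.K. Warmuth. How to use expert advice. *Journal of the ACM*, 44(3):427–485, 1997.

[3] V. Cohen-Addad, C. Fan, E. Lee, and A. de Mesmay. Fitting metrics and ultrametrics with minimum disagreements. arXiv:2208.13920, 2022.

[4] A. Feelders, M. Velikova, and H. Daniels. Two polynomial algorithms for relabeling non-monotone data. Technical Report UU-CS-2006-046, Utrecht University, 2006.

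[5] E. Gergatsouli, B. Lucier, and C. Tzamos. Black-box methods for restoring monotonicity. arXiv:2003.09554, 2020.

[6] W. Kotłowski, W.M. Koolen, and A. Malek. Online isotonic regression. arXiv:1603.04190, 2016.

[7] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

[8] S. Moran, M. Snir, and U. Manber. Applications of Ramsey's theorem to decision tree complexity. *Journal of the ACM*, 32(4):938–949, 1985.

[9] F.P. Ramsey. On a problem of formal logic. *Proceedings of the London Mathematical Society*, 30:264–286, 1930.

[10] W. Pijls and R. Potharst. Repairing non-monotone ordinal data sets by changing class labels. Econometric Institute Report EI 2014-29, Erasmus University Rotterdam, 2014.

[11] M. Rademaker, B. De Baets, and H. De Meyer. Optimal monotone relabelling of partially non-monotone ordinal data. *Optimization Methods and Software*, 27(1):17–31, 2012.

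[12] Y. Tao. Monotone classification with relative approximations. arXiv:2506.10775, 2025. Preliminary versions in PODS 2018 and PODS 2021.

[13] N. Veldt. Growing a random maximal independent set produces a 2-approximate vertex cover. arXiv:2209.04673, 2022.
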